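# The SNIG Property under Noise: A Sharp Threshold for One Missing Block and an Extension to Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix factorization model has the SNIG property if each of its second-order stationary points is a global minimizer. Wang, Liu, Chen and Yuan proved this property for completing a rank-$r$ matrix with one missing block, assuming that the data are exact and that every observed block has rank $r$. We remove the assumption of exact data. Let $s$ be the least $r$-th singular value of an observed block of the signal, and let $\varepsilon$ be the largest spectral norm of a fully observed submatrix of the noise. For one missing block and factors with $r$ columns, we prove the SNIG property whenever $s>2\varepsilon$, and we show that the constant 2 is best possible for every $r$. If $s>0$ and $s\ge 9\varepsilon$, the same conclusion holds for all tree patterns, which include staircase and block bidiagonal patterns of any length. Under this second condition we also bound the error on the observed entries at every second-order stationary point with more than $r$ columns. With such extra columns, the SNIG property itself can fail under arbitrarily small noise.

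**Keywords** low-rank factorization, noisy matrix completion, second-order stationary point, global minimizer

**Mathematics Subject Classification** 15A18, 15A83, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

We study the least squares problem

$$\underset{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}{\text{minimize}}\quad f(Y,Z):=\frac12\|\mathcal P_\Omega(YZ^\top-D)\|_F^2, \tag{1}$$

where $\mathcal P_\Omega$ keeps the entries indexed by the observation set $\Omega$ and sets the others to zero. The data have the form

$$D=M+E,\qquad 1\le r:=\operatorname{rank}M\le k,$$

and the noise $E$ is an arbitrary matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j$ for the $j$-th largest singular value (zero if $j$ exceeds the rank), and $\operatorname{col}$ for the column space. All projectors are orthogonal, and $P^\perp=\mathrm{Id}-P$.

The basic pattern has *one missing block*. After permuting rows and columns, it reads

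$$D=\begin{bmatrix}A&B\\ C&*\end{bmatrix}. \tag{2}$$

The corresponding blocks of $M$ and $E$ are denoted by $M_A$, $E_A$, and so on. We measure signal and noise by

$$s=\min\{\sigma_r(M_A),\sigma_r(M_B),\sigma_r(M_C)\},\qquad \varepsilon=\max\left\{\big\|[E_A\ \ E_B]\big\|,\ \left\|\begin{bmatrix}E_A\\E_C\end{bmatrix}\right\|\right\}. \tag{3}$$

### 1.2 Existing works

When all entries are observed, (1) has no spurious local minimizers [4,13]. With missing entries and arbitrary data, it is NP-hard even for $k=1$ [9].

The closest work is that of Wang, Liu, Chen and Yuan [15], who introduced the term SNIG ("Second-order Necessary optimality Implies Global optimality"). In our notation, their main theorem establishes SNIG for pattern (2) and every $k\ge r$, provided that $\varepsilon=0$ and $s>0$. Yalçın, Zhang, Lavaei and Sojoudi [16, Proposition 2] proved a positive semidefinite analogue, also for exact data, and found many spurious minimizers for other patterns. For exact data, global optimality is checked by showing that the residual vanishes. That test is unavailable under noise.

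Landscape results that allow noise rely on other hypotheses. Those in [6,8] use random sampling and a regularizer. Those in [11,12,14] use isometry-type conditions on the measurements. Such conditions fail for (2), because a rank-$r$ matrix can have bounded observed entries and an arbitrarily large missing block. Missing blocks and staircases arise in data integration and panel data, where spectral and convex estimators have been analyzed [2,3,5,17]. These analyses do not describe the stationary points of (1).

### 1.3 Our contributions

We use the notion of [15] without its requirement that the minimum be zero.

**Definition 1** The *SNIG condition* holds for an instance of (1) if every second-order stationary point is a global minimizer.

Our results are as follows.

1. For one missing block and $k=r$, the SNIG condition holds whenever $s>2\varepsilon$. The minimum is attained, and the optimal product $YZ^\top$ is unique (Theorem 1).
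2. For every tree pattern (Definition 2) and $k=r$, the same conclusions hold if $s>0$ and $s\ge9\varepsilon$. Under this condition and for any $k\ge r$, every second-order stationary point obeys an error bound on $\Omega$ proportional to $\varepsilon$ (Theorem 2). The main theorem of [15] is the case $\varepsilon=0$ of this bound for pattern (2).
3. The constant 2 cannot be lowered for any $r$. For $k>r$, no finite ratio $s/\varepsilon$ guarantees the SNIG condition (Theorem 3).

Neither threshold depends on the dimensions, the rank, the coherence, the condition number or the number of blocks. No randomness, genericity or regularization is used.

### 1.4 Organization

Section 2 relates second-order stationary points to truncated singular value decompositions. Sections 3 and 4 treat one missing block and tree patterns, respectively. Section 5 gives the counterexamples, and Section 6 concludes.

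## 2 Preliminaries

### 2.1 Optimality conditions

Put $X=YZ^\top$ and $R=\mathcal P_\Omega(X-D)$. The pair $(Y,Z)$ is *second-order stationary* if

$$RZ=0,\qquad Y^\top R=0, \tag{4}$$

and, for all directions $(\dot Y,\dot Z)$,

$$\|\mathcal P_\Omega(\dot YZ^\top+Y\dot Z^\top)\|_F^2+2\langle R,\dot Y\dot Z^\top\rangle\ge0. \tag{5}$$

The next fact is classical [4,13]. We include a proof that covers rank deficient factors.

**Lemma 1** *If all entries are observed and $(Y,Z)$ is second-order stationary, then $X$ is a best approximation of $D$ of rank at most $k$. In particular, $\|D-X\|=\sigma_{k+1}(D)$ and $\sigma_k(X)=\sigma_k(D)$.*

*Proof* We may assume that $\sigma:=\|R\|>0$. Take unit vectors $a,b$ with $Rb=-\sigma a$ and $R^\top a=-\sigma b$. By (4), $Y^\top a=0$ and $Z^\top b=0$. The direction $(ap^\top,bq^\top)$ in (5) gives

$$\|Zp\|^2+\|Yq\|^2\ge2\sigma\,p^\top q\qquad(p,q\in\mathbb R^k).$$

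If $Yq=0$ with $q\ne0$, this fails when $p$ is a small positive multiple of $q$. Hence $Y$, and likewise $Z$, has rank $k$.

Let $c,d$ be unit left and right singular vectors of $X$ for $\sigma_k(X)>0$. Taking $p=Y^\top c$ and $q=Z^\top d$ gives $\sigma_k(X)\ge\sigma$. By (4), the two terms of $D=X-R$ have orthogonal column spaces and orthogonal row spaces. Thus $X$ is a truncated singular value decomposition of $D$. □

### 2.2 Tree patterns

Consider a tree with $L$ nodes whose edges are oriented arbitrarily. Write $u\to v$ for an arc, and $u\preceq v$ if a directed path, possibly of length zero, leads from $u$ to $v$.

**Definition 2** Partition the rows into sets $I_v$ and the columns into sets $J_v$, indexed by the nodes. The set $I_v$ may be empty only if at least two arcs enter $v$, and $J_v$ may be empty only if at least two arcs leave $v$. Then

$$\Omega=\bigcup_{u\preceq v}I_u\times J_v$$

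is a *tree pattern*. Its *blocks* are the nonempty sets $I_u\times J_v$ in this union. Its *rectangles* are the sets $S_v\times T_v\subseteq\Omega$, where

$$S_v=\bigcup_{u\preceq v}I_u,\qquad T_v=\bigcup_{w\succeq v}J_w.$$

We set

$$s=\min_{\text{blocks }I\times J}\sigma_r(M_{I,J}),\qquad \varepsilon=\max_v\|E_{S_v,T_v}\|. \tag{6}$$

A single arc $u\to v$ gives pattern (2), with $B,A,C$ on $I_u\times J_u$, $I_u\times J_v$, $I_v\times J_v$, and then (6) agrees with (3). A directed path gives a staircase, that is, a block triangular pattern. A path with alternating arcs, and with empty sets wherever allowed, gives a block bidiagonal pattern. Definition 2 is modelled on the tree of maximal bicliques of a bipartite distance-hereditary graph [1], but we use no result from that paper.

Because the underlying graph is a tree, we have disjoint unions

$$S_v=I_v\sqcup\bigsqcup_{u\to v}S_u,\qquad T_v=J_v\sqcup\bigsqcup_{v\to w}T_w. \tag{7}$$

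All $S_v$ and $T_v$ are nonempty. Along an arc, $S_v$ grows strictly and $T_v$ shrinks strictly.

### 2.3 Restriction to one rectangle

Here and in Section 4, submatrices are padded with zeros to their original size. We abbreviate $X_{S_v,T_v}$ to $X_v$, and similarly for other $n\times m$ matrices. Let $\mathbf 1_S$ be the coordinate projector of an index set $S$.

Given $(Y,Z)$, let $P_v$ and $Q_v$ project onto $\operatorname{col}Y_{S_v}$ and $\operatorname{col}Z_{T_v}$. Define

$$\widehat P_v=\mathbf 1_{I_v}+\sum_{u\to v}P_u,\qquad \widehat Q_v=\mathbf 1_{J_v}+\sum_{v\to w}Q_w,\qquad N_v=\widehat P_vD_v\widehat Q_v.$$

By (7), $\widehat P_v$ and $\widehat Q_v$ are projectors whose ranges contain those of $P_v$ and $Q_v$.

**Lemma 2** *Let $\Omega$ be a tree pattern and let $(Y,Z)$ be second-order stationary. For every node $v$, the matrix $X_v$ is a best approximation of $N_v$ of rank at most $k$. Moreover,*

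$$X_v=P_vN_v=N_vQ_v,\qquad \|N_v-X_v\|\le\varepsilon. \tag{8}$$

*Proof* Delete $v$ from the tree. Each remaining component carries the rows and columns of its nodes. We vary the factors as follows, with $k\times k$ matrices $G_u,G_w$ near the identity.

- On the component containing $u$, where $u\to v$, multiply the rows of $Y$ by $G_u$ and those of $Z$ by $G_u^{-\top}$.
- On the component containing $w$, where $v\to w$, multiply the rows of $Z$ by $G_w$ and those of $Y$ by $G_w^{-\top}$.
- Let $Y_{I_v}$ and $Z_{J_v}$ vary freely.

If an observed entry of $I_x\times J_y$ lies outside $S_v\times T_v$, then the path from $x$ to $y$ avoids $v$. So $x$ and $y$ lie in the same component, and this entry of $X$ does not change.

The varied matrices $Y'_{S_v}$ and $Z'_{T_v}$ depend linearly on the parameters. This linear map is onto the space of pairs with columns in the ranges of $\widehat P_v$ and $\widehat Q_v$. On that space, $f$ equals $\frac12\|Y'_{S_v}Z'^\top_{T_v}-N_v\|_F^2$ plus a constant.

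Composition with a smooth map preserves second-order stationarity. Hence $(Y_{S_v},Z_{T_v})$ is second-order stationary for this fully observed problem, and Lemma 1 applies in orthonormal bases of the two ranges. The first-order conditions give the identities in (8). Finally, $\widehat P_vM_v\widehat Q_v$ has rank at most $k$, so $\sigma_{k+1}(N_v)\le\varepsilon$. □

## 3 The scenario with one missing block

### 3.1 Main result and proof outline

**Theorem 1** *Let $\Omega$ be pattern (2), let $k=r$, and suppose that $s>2\varepsilon$. Then (1) has a global minimizer, the SNIG condition holds, and all second-order stationary points have the same product $YZ^\top$.*

The proof has three parts:

i) we pass from the factors to a pair of projectors;

ii) we prove two spectral estimates for any pair that comes from a second-order stationary point;

iii) we show that these estimates imply global optimality.

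Rescale the data so that $\varepsilon\le1$ and $s>2$. Since $M$ has rank $k$, we have $\operatorname{col}M_A=\operatorname{col}M_B$ and $\operatorname{col}M_A^\top=\operatorname{col}M_C^\top$. Let $P_0$ and $Q_0$ project onto these two $k$-dimensional spaces.

### 3.2 Reduction to a pair of projectors

For rank-$k$ projectors $P,Q$, put

$$\ell(P,Q)=\|A-PAQ\|_F^2+\|B-PB\|_F^2+\|C-CQ\|_F^2.$$

Equivalently,

$$\ell(P,Q)=\|\mathcal P_\Omega D\|_F^2-\operatorname{tr}(PAQA^\top)-\operatorname{tr}(PBB^\top)-\operatorname{tr}(QC^\top C). \tag{9}$$

Partition $Y$ into $Y_1,Y_2$ and $Z$ into $Z_1,Z_2$ according to (2). If the ranges of $P$ and $Q$ contain $\operatorname{col}Y_1$ and $\operatorname{col}Z_1$, then

$$2f(Y,Z)\ge\ell(P,Q). \tag{10}$$

If $PAQ$ has rank $k$, equality is attainable: factor $PAQ=Y_1Z_1^\top$, and solve $Y_1Z_2^\top=PB$ and $Y_2Z_1^\top=CQ$. These facts do not depend on the size of the noise.

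Call $(P,Q)$ *consistent* if $P$ projects onto a leading $k$-dimensional left singular subspace of $N$, and $Q$ onto a leading $k$-dimensional right singular subspace of $\widetilde N$, where

$$N=[AQ\ \ B],\qquad \widetilde N=\begin{bmatrix}PA\\C\end{bmatrix}.$$

### 3.3 Estimates for consistent pairs

We first record a singular subspace version of the $\sin2\theta$ theorem of Davis and Kahan [7].

**Lemma 3** *Let $N_0$ have rank $k$, with $\rho=\sigma_k(N_0)>2$, and let $\|F\|\le1$. The largest principal angle $\varphi$ between $\operatorname{col}N_0$ and the leading $k$-dimensional left singular subspace of $N_0+F$ satisfies $\varphi<\pi/4$ and $\sin2\varphi\le2/\rho$.*

*Proof* For $0\le t\le1$, we have $\sigma_k(N_0+tF)>1\ge\sigma_{k+1}(N_0+tF)$. The leading left and right projectors $P_t,W_t$ are therefore continuous in $t$. So are their largest angles $\varphi_t,\chi_t$ with the column and row spaces of $N_0$.

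From $P_t^\perp(N_0+tF)W_t=0$ we obtain

$$\rho\sin\varphi_t\cos\chi_t\le\|P_t^\perp N_0W_t\|\le1.$$

Similarly, $\rho\sin\chi_t\cos\varphi_t\le1$. Thus $\omega_t=\max(\varphi_t,\chi_t)$ satisfies $\sin2\omega_t\le2/\rho<1$. Since $\omega_t$ starts at zero, it never reaches $\pi/4$. Both claims follow. □

**Lemma 4** *If $(P,Q)$ is consistent, then $PAQ$ has rank $k$, and*

$$\|N^\top y\|^2+\tfrac12\|A^\top y\|^2\le\tfrac32\|y\|^2\qquad(y\in\operatorname{col}P^\perp), \tag{11}$$

$$\|N^\top x\|^2-\tfrac12\|A^\top x\|^2>\tfrac32\|x\|^2\qquad(0\ne x\in\operatorname{col}P). \tag{12}$$

*The same inequalities hold with $(Q,\widetilde N,A)$ in place of $(P,N^\top,A^\top)$.*

*Proof* The last sentence follows by transposition. We prove the rest in three steps.

**I: The angles.** Let $\varphi$ be the largest principal angle between $P$ and $P_0$, and $\psi$ that between $Q$ and $Q_0$. The matrix $N_0=[M_AQ\ \ M_B]$ has the same column space as $P_0$, and

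$$\|N-N_0\|\le1,\qquad \sigma_k(N_0)^2>4(1+\cos^2\psi).$$

Lemma 3 gives $\varphi<\pi/4$ and $(1+\cos^2\psi)\sin^22\varphi\le1$. The same holds with the two angles exchanged. Hence $t=\max(\sin^2\varphi,\sin^2\psi)$ satisfies

$$t<\tfrac12,\qquad 4t(1-t)(2-t)\le1.$$

This polynomial is concave on $[1/6,1/2]$, with endpoint values $55/54$ and $3/2$. Therefore

$$\cos^2\varphi>\tfrac56,\qquad \cos^2\psi>\tfrac56. \tag{13}$$

It follows that $\sigma_k(PAQ)\ge2\cdot\frac56-1>0$. We also have

$$\sigma_k(N)\ge\sqrt{22/3}-1>\sqrt2,\qquad \|P^\perp N\|\le1,\qquad \|PAQ^\perp\|\le\|\widetilde NQ^\perp\|\le1. \tag{14}$$

The last two bounds hold because $\sigma_{k+1}(N)$ and $\sigma_{k+1}(\widetilde N)$ are at most 1. Since $P$ commutes with $NN^\top$,

$$\langle N^\top x,N^\top y\rangle=0\qquad(x\in\operatorname{col}P,\ y\in\operatorname{col}P^\perp). \tag{15}$$

**II: Proof of (11).** By (13), there is $x\in\operatorname{col}P$ with $P_0(x+y)=0$. Then $[A\ \ B]^\top(x+y)=[E_A\ \ E_B]^\top(x+y)$. Using (15), we get

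$$\|N^\top x\|^2+\|N^\top y\|^2+\|Q^\perp A^\top(x+y)\|^2\le\|x\|^2+\|y\|^2.$$

By (14), the first term is at least $2\|x\|^2$, and the third is at least $\frac12\|Q^\perp A^\top y\|^2-\|x\|^2$. Hence

$$\|N^\top y\|^2+\tfrac12\|Q^\perp A^\top y\|^2\le\|y\|^2.$$

Adding $\frac12\|QA^\top y\|^2\le\frac12\|N^\top y\|^2\le\frac12\|y\|^2$ gives (11).

**III: Proof of (12).** Let $\|x\|=1$. By (13), there is $y\in\operatorname{col}P^\perp$ with $z=x+y\in\operatorname{col}P_0$. For this vector,

$$\|M_B^\top z\|^2\ge4\|z\|^2,\qquad \|QM_A^\top z\|^2\ge\tfrac{10}3\|z\|^2,\qquad \|E_B^\top z\|^2+\|QE_A^\top z\|^2\le\|z\|^2.$$

We use the elementary inequality $c\|\mu+e\|^2+\lambda\|e\|^2\ge\frac{c\lambda}{c+\lambda}\|\mu\|^2$ with $\lambda=5/2$, taking $c=2$ for $B$ and $c=1$ for $A$. It yields

$$2\|B^\top z\|^2+\|QA^\top z\|^2\ge\Big(\frac{40}9+\frac{50}{21}-\frac52\Big)\|z\|^2=\frac{545}{126}\,(1+\|y\|^2). \tag{16}$$

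To bound the left side from above, put

$$\alpha=QA^\top x,\quad \beta=B^\top x,\quad a=QA^\top y,\quad b=B^\top y,\quad \Xi=2\|\beta\|^2+\|\alpha\|^2.$$

By (15) and (14), $\langle\alpha,a\rangle+\langle\beta,b\rangle=0$ and $\|a\|^2+\|b\|^2\le\|y\|^2$. Therefore

$$\begin{aligned}2\|\beta+b\|^2+\|\alpha+a\|^2&=\Xi+\langle\beta,b\rangle-\langle\alpha,a\rangle+2\|b\|^2+\|a\|^2\\&\le\Xi+\tfrac2{13}\|\beta\|^2+\tfrac{13}8\|b\|^2+\tfrac1{13}\|\alpha\|^2+\tfrac{13}4\|a\|^2+2\|b\|^2+\|a\|^2\\&\le\tfrac{14}{13}\,\Xi+\tfrac{17}4\|y\|^2.\end{aligned}$$

Since $\frac{17}4<\frac{56}{13}<\frac{545}{126}$, comparison with (16) gives $\Xi>4$. The left side of (12) equals $\frac12\Xi-\frac12\|Q^\perp A^\top x\|^2$, which exceeds $3/2$ by (14). □

**Lemma 5** *A consistent pair is the unique minimizer of $\ell$.*

*Proof* Let $(P,Q)$ be consistent, and let $(P',Q')$ be any pair of rank-$k$ projectors. Put $\Delta=P'-P$ and $\Gamma=Q'-Q$. By (9),

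$$\begin{aligned}\ell(P,Q)-\ell(P',Q')&=\operatorname{tr}(\Delta NN^\top)+\operatorname{tr}(\Gamma\widetilde N^\top\widetilde N)+\langle\Delta A,A\Gamma\rangle\\&\le\operatorname{tr}\big(\Delta NN^\top+\tfrac12\Delta^2AA^\top\big)+\operatorname{tr}\big(\Gamma\widetilde N^\top\widetilde N+\tfrac12\Gamma^2A^\top A\big).\end{aligned}$$

The matrices $\Delta_1=P(\mathrm{Id}-P')P$ and $\Delta_2=P^\perp P'P^\perp$ are positive semidefinite. They have the same trace, and their sum is $\Delta^2$. Since $P$ commutes with $NN^\top$, the first trace in the last line equals

$$\operatorname{tr}\big(\Delta_2(NN^\top+\tfrac12AA^\top)\big)-\operatorname{tr}\big(\Delta_1(NN^\top-\tfrac12AA^\top)\big).$$

By (11) and (12), this is negative unless $\Delta=0$. In the same way, the second trace is negative unless $\Gamma=0$. □

### 3.4 Proof of Theorem 1

*Proof* Let $(Y,Z)$ be second-order stationary, and let $P,Q$ project onto $\operatorname{col}Y_1$ and $\operatorname{col}Z_1$. The two matrices $N_v$ of Lemma 2 are $N$ and $\widetilde N$. Both have rank at least $k$, because $\sigma_k(B)>1$ and $\sigma_k(C)>1$. Lemma 2 therefore shows that $P,Q$ have rank $k$ and form a consistent pair. It also shows that the observed blocks of $X$ are $PAQ$, $PB$ and $CQ$.

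Thus $2f(Y,Z)=\ell(P,Q)$, and $(Y,Z)$ is a global minimizer by Lemma 5 and (10). Lemma 5 also determines $(P,Q)$. Since $X$ and $PAQ$ both have rank $k$, the missing block of $X$ is $CQ(PAQ)^\dagger PB$. So $X$ is unique.

Finally, $\ell$ has a minimizer by compactness. By (9), minimality in each argument makes this pair consistent. By Lemma 4, it attains equality in (10) for some factors, and these factors minimize $f$. □

## 4 The scenario with a tree pattern

### 4.1 Main result and proof outline

**Theorem 2** *Let $\Omega$ be a tree pattern with $L$ nodes. Suppose that $s>0$ and $s\ge9\varepsilon$.*

*(a) If $k=r$, then (1) has a global minimizer, the SNIG condition holds, and all second-order stationary points $(Y,Z)$ have the same product. Moreover, for all $(Y',Z')$,*

$$f(Y',Z')\ge f(Y,Z)+\tfrac1{20}\|\mathcal P_\Omega(Y'Z'^\top-YZ^\top)\|_F^2. \tag{17}$$

*(b) For any $k\ge r$, every second-order stationary point satisfies*

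$$\|\mathcal P_\Omega(YZ^\top-M)\|_F\le3\varepsilon\sqrt{Lk}.$$

The proof has three parts:

i) we split the residual into one piece for each rectangle;

ii) we show that the factors are close in angle to the signal, with no accumulation of error along the tree;

iii) we apply the Eckart–Young theorem on each rectangle and add the resulting inequalities.

Covering $\Omega$ by overlapping, fully observed submatrices is also the idea behind the convex relaxations of Larsson and Olsson [10].

In Sections 4.2 and 4.3, the hypotheses of Theorem 2 hold, $k\ge r$, and $(Y,Z)$ is second-order stationary.

### 4.2 Splitting the residual

Define the projector $\Pi_v=\widehat P_v-P_v$ and the matrix $H_v=\Pi_vD_v$. Every node $x\prec v$ has exactly one outgoing arc that leads toward $v$. The following sum therefore telescopes:

$$\sum_{x\preceq v}\Pi_x=\mathbf 1_{S_v}-P_v. \tag{18}$$

**Lemma 6** *We have $R=-\sum_vH_v$. For every node $v$,*

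$$Y^\top H_v=0,\qquad H_vZ=0,\qquad \|H_v\widehat Q_v\|\le\varepsilon,\qquad \|\Pi_vM_v\widehat Q_v\|\le2\varepsilon. \tag{19}$$

*Proof* Since $\Pi_vY=0$, we have $Y^\top H_v=0$ and $H_v\widehat Q_v=\Pi_v(N_v-X_v)$. The second and third relations now follow from (8) and $\widehat Q_vZ=Z_{T_v}$. The fourth follows from the third and $\|E_v\|\le\varepsilon$.

Let $j\in J_w$. The column $Re_j$ is supported on $S_w$, and $P_wRe_j=0$ by (4). Hence (18) gives

$$Re_j=\sum_{v\preceq w}\Pi_vRe_j=-\sum_{v\preceq w}H_ve_j.$$

For every other node $v$ we have $j\notin T_v$, so $H_ve_j=0$. □

### 4.3 Alignment with the signal

Write $M=UV^\top$, where $U$ and $V$ have $r$ columns. A projector $P$ supported on a row set $S$ is *aligned on $S$* if

$$\|P^\perp U_S\xi\|\le\tfrac13\|U_S\xi\|\qquad(\xi\in\mathbb R^r).$$

In that case $\|PU_S\xi\|\ge\frac{\sqrt8}3\|U_S\xi\|$. For column sets, replace $U$ by $V$. A sum of projectors aligned on disjoint sets is aligned on their union.

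**Lemma 7** *For every arc $u\to v$, the projector $P_u$ is aligned on $S_u$, and $Q_v$ is aligned on $T_v$.*

*Proof* Deleting the arc leaves two components. Assign to the claim about $P_u$ the size of the component of $u$, and to the claim about $Q_v$ the size of the component of $v$. We prove all claims together by induction on this size. Transposing the matrices and reversing the arcs exchanges the two kinds of claim, so it suffices to treat $P_u$.

Fix $x\preceq u$, and let $x\to x'$ be the first arc of the path from $x$ to $v$. For any other arc $x\to y$, the component assigned to $Q_y$ is a proper subset of that assigned to $P_u$. By induction, $Q_y$ is aligned. Hence $\widehat Q_x-Q_{x'}$ is aligned on the nonempty set $T=T_x\setminus T_{x'}$, and (19) gives

$$\|\Pi_xM_{S_x,T}\|\le\frac3{\sqrt8}\cdot2\varepsilon=\frac{3\varepsilon}{\sqrt2}.$$

Choose a nonempty $J=J_w\subseteq T$, and let $I=I_z\subseteq S_x$ be any nonempty part of the row partition. Then $I\times J$ is a block. Given $\xi$, there is therefore a vector $\eta$ with $M_{I,J}\eta=U_I\xi$ and $\|\eta\|\le\|U_I\xi\|/s$. Since $U_I$ is injective, $V_J^\top\eta=\xi$. Thus

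$$\|\Pi_xU\xi\|^2=\|\Pi_xM_{S_x,J}\eta\|^2\le\frac{9\varepsilon^2}{2s^2}\|U_I\xi\|^2\le\frac1{18}\|U_I\xi\|^2. \tag{20}$$

We now choose $I=I(x)$ so that no part is used more than twice. The nodes $x\preceq u$ form a tree rooted at $u$, in which the children of a node are its in-neighbours. Mark one child of every node that is not a leaf.

If $I_x\ne\emptyset$, take $I(x)=I_x$. Otherwise $x$ has an unmarked child. Move to one such child, follow marked children down to a leaf $z$, and take $I(x)=I_z$, which is nonempty. In this second case $z$ determines $x$: it is the parent of the first unmarked node on the way up from $z$, counting $z$ itself. So each part is used at most twice.

Summing (20) and using (18), we obtain

$$\|P_u^\perp U_{S_u}\xi\|^2=\sum_{x\preceq u}\|\Pi_xU\xi\|^2\le\tfrac19\|U_{S_u}\xi\|^2.\qquad\square$$

Let $a_v$ be the number of nonempty parts $I_u\subseteq S_v$, and $b_v$ the number of nonempty parts $J_w\subseteq T_v$.

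**Lemma 8** *For every node $v$,*

$$\|\Pi_vM_v\|\le\frac{3\varepsilon}{\sqrt2},\qquad \|H_v\|\le2\varepsilon,\qquad \sigma_r(X_v)\ge\frac79\,s\sqrt{a_vb_v}.$$

*For every arc $u\to v$, we also have $\sigma_r(X_{S_u,T_v})\ge7s/9$.*

*Proof* By Lemma 7, $\widehat P_v$ and $\widehat Q_v$ are aligned on $S_v$ and $T_v$. Together with (19), this gives the first bound and also $\|\Pi_vM_v\widehat Q_v^\perp\|\le\varepsilon/\sqrt2$. Hence

$$\|H_v\|^2\le\|H_v\widehat Q_v\|^2+\|H_v\widehat Q_v^\perp\|^2\le\varepsilon^2+(1+1/\sqrt2)^2\varepsilon^2\le4\varepsilon^2.$$

For a fixed nonempty part $J\subseteq T_v$, the $a_v$ blocks of $M_{S_v,J}$ have the same $r$-dimensional row space. Adding their Gram matrices gives $\sigma_r(M_{S_v,J})^2\ge a_vs^2$. These $b_v$ strips have the same column space, so $\sigma_r(M_v)^2\ge a_vb_vs^2$. By Lemma 2 and alignment,

$$\sigma_r(X_v)=\sigma_r(N_v)\ge\tfrac89\sigma_r(M_v)-\varepsilon\ge\tfrac79s\sqrt{a_vb_v}.$$

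Finally, (8) gives $X_{S_u,T_v}=P_uD_{S_u,T_v}Q_v$. By Lemma 7, its $r$-th singular value is at least $\frac89s-\varepsilon\ge\frac79s$. □

### 4.4 Proof of Theorem 2

*Proof* In steps I–III we take $k=r$.

**I: Global optimality.** Let $(Y,Z)$ be second-order stationary, and put $\Delta=Y'Z'^\top-X$. Suppose that $H_v\ne0$, and set $\tau=\sigma_k(X_v)/\|H_v\|$. By the orthogonality relations in (19), $X_v$ is a best rank-$k$ approximation of $X_v+\tau H_v$. Since $X_v+\Delta_v$ has rank at most $k$, we get $\|\Delta_v-\tau H_v\|_F^2\ge\|\tau H_v\|_F^2$. With Lemma 8, this gives

$$\langle H_v,\Delta_v\rangle\le\frac{\|\Delta_v\|_F^2}{2\tau}\le\frac{\|\Delta_v\|_F^2}{7\sqrt{a_vb_v}}. \tag{21}$$

The resulting bound is trivial if $H_v=0$.

The nodes whose rectangles contain a given observed entry form a directed path $v_1\to\dots\to v_h$. Along this path, $a_{v_l}\ge l$ and $b_{v_l}\ge h+1-l$. By convexity of the integrand below,

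$$\sum_{l=1}^h\frac1{\sqrt{a_{v_l}b_{v_l}}}\le\sum_{l=1}^h\frac1{\sqrt{l(h+1-l)}}\le\int_0^{h+1}\frac{dt}{\sqrt{t(h+1-t)}}=\pi.$$

Summing (21) and using Lemma 6, we find

$$f(Y',Z')-f(Y,Z)=\tfrac12\|\mathcal P_\Omega\Delta\|_F^2-\sum_v\langle H_v,\Delta_v\rangle\ge\Big(\frac12-\frac\pi7\Big)\|\mathcal P_\Omega\Delta\|_F^2.$$

This proves (17) and the SNIG condition. It also shows that all second-order stationary points have the same $\mathcal P_\Omega X$.

**II: Uniqueness.** If $L=1$, all entries are observed and (a) follows from step I and the singular value decomposition. Let $L\ge2$. Let $\mathcal K$ be the set of matrices $W=\mathcal P_\Omega(YZ^\top)$, with arbitrary factors, such that

$$\|W\|_F\le1+\|\mathcal P_\Omega M\|_F+\|\mathcal P_\Omega E\|_F,\qquad \sigma_k(W_{S_u,T_v})\ge s/2\quad\text{for all arcs }u\to v. \tag{22}$$

At a second-order stationary point, both inequalities are strict. The second is strict by Lemma 8. The first is strict because $\langle R,X\rangle=0$ implies $\|\mathcal P_\Omega X\|_F\le\|\mathcal P_\Omega D\|_F$.

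Let $W\in\mathcal K$ and fix an arc $u\to v$. Both factors in $W_{S_u,T_v}=Y_{S_u}Z_{T_v}^\top$ have rank $k$, so

$$Z_{T_u}^\top=Y_{S_u}^\dagger W_u,\qquad Y_{S_v}=W_v(Z_{T_v}^\top)^\dagger. \tag{23}$$

We then know the two factors belonging to every arc incident with $u$ or $v$. Repeating (23) through the tree determines $(Y,Z)$ from $W$ and the initial factorization. The initial factorization is unique up to $(Y,Z)\mapsto(YG,ZG^{-\top})$. Hence $W$ determines $YZ^\top$, which proves uniqueness.

**III: Existence.** Normalize the initial $Y_{S_u}$ to have orthonormal columns. Then both initial factors are bounded uniformly over $\mathcal K$. Whenever the two factors of an arc are bounded, (22) bounds their pseudoinverses. So (23) bounds all of $(Y,Z)$, and $\mathcal K$ is compact.

For $t\in[0,1]$, the data $D(t)=M+tE$ satisfy the hypotheses of the theorem. Let $\mathcal T$ be the set of $t$ for which (1) has a global minimizer. Clearly $0\in\mathcal T$. For $t\in\mathcal T$, the optimal observed matrix $W(t)$ is unique and satisfies (22) strictly. Compactness of $\mathcal K$ shows that $\mathcal T$ is closed.

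Let $t_0\in\mathcal T$. As $t\to t_0$, the minimizers of $\|W-\mathcal P_\Omega D(t)\|_F$ over $\mathcal K$ converge to $W(t_0)$, by compactness and uniqueness. For $t$ near $t_0$, they therefore satisfy (22) strictly. Their factors are then local minimizers of (1), and hence global minimizers by step I. Thus $\mathcal T$ is also open in $[0,1]$, and $1\in\mathcal T$.

**IV: Part (b).** Let $k\ge r$ and $d=\|\mathcal P_\Omega(X-M)\|_F$. Since $\langle R,X\rangle=0$, Lemma 6 gives

$$d^2=\sum_v\langle H_v,\Pi_vM_v\rangle+\langle\mathcal P_\Omega E,X-M\rangle.$$

Each $\Pi_vM_v$ has rank at most $r$, so the sum is at most $3\sqrt2\,Lr\varepsilon^2$ by Lemma 8.

The strips $S_v\times J_v$ partition $\Omega$. On each strip, $E$ has spectral norm at most $\varepsilon$, and $X-M$ has rank at most $2k$. By the Cauchy–Schwarz inequality, the last term is at most $\varepsilon\sqrt{2Lk}\,d$. Therefore

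$$d^2\le3\sqrt2\,Lk\varepsilon^2+\varepsilon\sqrt{2Lk}\,d,$$

which implies $d\le3\varepsilon\sqrt{Lk}$. □

## 5 Examples where the SNIG condition fails

One family of instances shows that Theorem 1 needs both the constant 2 and the restriction $k=r$.

**Theorem 3** *In each of the following cases, some instance of (1) with pattern (2) satisfies $s>c\varepsilon$ and has a local minimizer that is not global:*

*(i) $k=r\ge1$ and $0<c<2$;*

*(ii) $k>r\ge1$ and $c>0$ is arbitrary.*

*Proof* Let $0<\theta<1$, $\delta=(1-\theta^2)/2$ and $\lambda_1,\dots,\lambda_{k-1}\ge2$. Take blocks of order $k+1$:

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_{k-1},2,\delta),\qquad B=C=\operatorname{diag}(\lambda_1,\dots,\lambda_{k-1},\theta,1).$$

Denote the diagonal entries of $A$ and $B$ by $\alpha_i$ and $\beta_i$. Rank-$k$ projectors have the form $P=\mathrm{Id}-pp^\top$ and $Q=\mathrm{Id}-qq^\top$ with unit vectors $p,q$, and

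$$\ell(P,Q)=\sum_i(\alpha_i^2+\beta_i^2)(p_i^2+q_i^2)-\Big(\sum_i\alpha_ip_iq_i\Big)^2.$$

Near $p=q=e_k$, use the entries with $i\ne k$ as coordinates. Up to terms of order four,

$$\ell=4+2\theta^2+\sum_{i\ne k}\big[(\alpha_i^2+\beta_i^2-\theta^2)(p_i^2+q_i^2)-4\alpha_ip_iq_i\big].$$

Each bracket is positive definite, since $2\lambda_i^2-\theta^2>2\lambda_i$ and $\delta^2+1-\theta^2>2\delta$. So $p=q=e_k$ is a local minimizer of $\ell$.

At this point $PAQ$ has rank $k$, so some $(Y,Z)$ attains equality in (10). The projectors onto $\operatorname{col}Y_1$ and $\operatorname{col}Z_1$ are continuous near this pair. By (10), it is a local minimizer of $f$, with $2f=4+2\theta^2$. The choice $p=q=e_{k+1}$ is attainable as well, and gives $2f=2+\delta^2<4$. Hence the local minimizer is not global.

It remains to split the data into signal and noise. In both cases, the missing block of $M$ is $M_CM_A^\dagger M_B$, which makes $\operatorname{rank}M=r$.

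For (i), take

$$M_A=\operatorname{diag}(\lambda_1,\dots,\lambda_{k-1},2,0),\qquad M_B=M_C=\operatorname{diag}(\lambda_1,\dots,\lambda_{k-1},1+\theta,0).$$

Then $s=1+\theta$ and $\varepsilon=\sqrt{1+\delta^2}$, so $s/\varepsilon\to2$ as $\theta\to1$.

For (ii), take $\lambda_1=\dots=\lambda_r=\lambda$ and all other $\lambda_i=2$. Let each of $M_A,M_B,M_C$ be diagonal, with $r$ entries equal to $\lambda$ followed by zeros. Then $s=\lambda$ and $\varepsilon\le2\sqrt2$, and $\lambda$ can be arbitrarily large. □

## 6 Conclusion

For one missing block and $k=r$, the SNIG property of [15] survives arbitrary noise with $\varepsilon<s/2$, and no larger fraction of $s$ can be guaranteed. For tree patterns with $s>0$ and $k=r$, the condition $\varepsilon\le s/9$ suffices, whatever the size of the tree. We have not settled the borderline case $s=2\varepsilon$. The best constant valid for all tree patterns also remains open; it lies between 2 and 9.
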